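# Recovering the minimizer of a strictly convex quadratic function with bounded perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f(x)=x^TAx+b^Tx+c_0$ be strictly convex, let $D\subset\mathbb R^n$ be convex with nonempty interior and minimal width $w$, and let $\tilde f=f+p$ with $|p|\le s$ on $D$. Phu and Pho proved that every global infimizer of $\tilde f$ lies within $\gamma^*/2=\sqrt{2s/\lambda_{\min}}$ of the minimizer $x^*$ of $f$, where $\lambda_{\min}$ is the smallest eigenvalue of $A$. We show that $s$ and the values of $\tilde f$ on $D$ determine a different point, whose distance to $x^*$ is at most
$$\min\Big\{\frac{\gamma^*}{2\sqrt2},\ \frac{(4+2\sqrt2)\,s}{\lambda_{\min}\,w}\Big\}.$$
The error is thus linear in $s$, with a constant independent of the dimension and of the largest eigenvalue of $A$. This estimate follows from an explicit bound in terms of $n$, $s/\lambda_{\min}$ and $w$. For $n\ge2$ and over all sets of width at least $w$, that bound is optimal if $w\le\gamma^*/2$, and optimal up to the factor $\sqrt{1-1/n^2}$ otherwise. For each individual set $D$, the minimax error is determined up to a factor less than 7.

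**Keywords** Quadratic function · Bounded perturbation · Global minimizer · Optimal recovery · Minimal width · Markov inequality · Jung's theorem

**AMS Subject Classification** 90C20 · 90C31 · 41A17 · 52A40

## 1 Introduction

In what follows, $\|\cdot\|$ is the Euclidean norm, $\bar B(x,r)$ is the closed ball with center $x$ and radius $r$, and $D\subset\mathbb R^n$ is a convex set with nonempty interior and closure $\bar D$. A lower-dimensional set is treated within its affine hull. Consider
$$f(x):=x^TAx+b^Tx+c_0,\tag{1.1}$$
where $A$ is symmetric and positive definite with smallest eigenvalue $\lambda_{\min}$. Let $x^*$ be the unique minimizer of $f$ on $\bar D$. It is the solution of
$$(P)\qquad\text{minimize } f(x)\quad\text{subject to }x\in D$$
whenever $(P)$ has one. Suppose that only $\tilde f:=f+p$ is available, where $p:D\to\mathbb R$ is an arbitrary function with
$$\sup_{x\in D}|p(x)|\le s,\qquad 0<s<+\infty.\tag{1.2}$$

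Phu and Pho (2010) studied the problem
$$(\tilde P)\qquad\text{minimize }\tilde f(x)\quad\text{subject to }x\in D.$$
They call $\tilde x^*$ a global infimizer if the lower limit of $\tilde f$ at $\tilde x^*$ equals $\inf_D\tilde f$. Their central estimate (Proposition 3.4 there) says that every such point satisfies
$$\|\tilde x^*-x^*\|\le\gamma^*/2=\sqrt{2\sigma},\qquad\text{where }\sigma:=s/\lambda_{\min}.\tag{1.3}$$
Phu (2010) treated general convex functions, and Phu and Pho (2012) replaced the ball in (1.3) by a balanced set adapted to $f$.

Estimate (1.3) is sharp for global infimizers. But if $p$ is an error of measurement or computation, the point of interest is $x^*$, and solving $(\tilde P)$ is only one way of using $\tilde f$. How closely do the same data determine $x^*$?

The answer depends on the minimal width
$$w:=\inf_{\|u\|=1}\ \sup_{x,y\in D}u^T(x-y)\in\,]0,+\infty].$$
Put $\kappa:=1+\sqrt2$ and $J_n:=\sqrt{n/(2n+2)}<1/\sqrt2$. For $\sigma\ge0$ define
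$$\omega(\sigma)=\omega_w(\sigma):=\begin{cases}\sqrt{2\sigma}&\text{if } w\le\kappa\sqrt{2\sigma},\\[2pt] \dfrac{4\kappa\sigma w}{w^2+2\kappa^2\sigma}&\text{if }\kappa\sqrt{2\sigma}<w<+\infty,\\[6pt] 0&\text{if }w=+\infty.\end{cases}\tag{1.4}$$
This function is continuous, nondecreasing in $\sigma$ and nonincreasing in $w$, and
$$\omega(\sigma)\le\min\{\sqrt{2\sigma},\,4\kappa\sigma/w\}.\tag{1.5}$$
Our main result is that $D$, $\tilde f$ and $s$ determine a point $\hat x\in\bar D$ with
$$\|\hat x-x^*\|\le J_n\,\omega(\sigma)\le\min\Big\{\frac{\gamma^*}{2\sqrt2},\ \frac{(4+2\sqrt2)\,s}{\lambda_{\min}\,w}\Big\}.\tag{1.6}$$
No information about $A$ is needed to define $\hat x$. For example, let $D$ be the unit ball, $\lambda_{\min}=1$ and $s=10^{-6}$. Then (1.3) gives about $1.4\cdot10^{-3}$, while (1.6) gives less than $3.5\cdot10^{-6}$ in every dimension.

Linear error bounds are known under stronger assumptions. Daniel (1973) proved Lipschitz stability when the perturbation acts on the coefficients of a definite quadratic program. The closest result for arbitrary bounded perturbations that we know is Theorem III.5 of Pasechnyuk-Vilensky et al. (2023). There $D$ is a ball and $A$ is a known multiple of the identity, and only $n+1$ values of $\tilde f$ are used. In our notation, it implies the error bound $\sqrt n\,s/(\lambda_{\min}w)$. We use more values of $\tilde f$, but $D$ is arbitrary and $A$ is unknown.

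Our point of view is that of optimal recovery; see Micchelli and Rivlin (1977) and Ettehad and Foucart (2020). The constant $J_n$ comes from the theorem of Jung (1901), which Filmus et al. (2026) used to determine the limiting error of reconstructing a point from noisy linear queries. We need the weighted version of Bell et al. (2017). The constant $\kappa$ comes from the Markov inequality on convex bodies of Skalyga (1998, 2001).

In Section 2 we estimate the distance between the minimizers of two uniformly close quadratic functions.

Section 3 contains the recovery results. Proposition 3.1 reaches the accuracy $\omega(\sigma)$ without knowledge of $s$ or $\lambda_{\min}$. Proposition 3.3 proves (1.6). Proposition 3.4 shows that, for bounded $D$, finitely many values of $\tilde f$ suffice to come arbitrarily close to these bounds.

Section 4 gives lower bounds that hold for every recovery rule. Proposition 4.1 concerns the sharpness of $J_n\omega(\sigma)$ over all sets of width at least $w$, and Proposition 4.2 gives the order of the minimax error on each fixed set.

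## 2 Minimizers of close quadratic functions

By a quadratic function we mean a polynomial of degree at most two, and by its matrix we mean half of its Hessian. For $\tau\ge0$ put
$$\psi(\tau):=\begin{cases}2\kappa\tau-\kappa^2\tau^2&\text{if }\tau\le1/\kappa,\\ 1&\text{if }\tau\ge1/\kappa.\end{cases}$$
Our basic tool is a bound on the increments of a bounded quadratic function.

**Proposition 2.1** *Let $h$ be a quadratic function with $|h|\le M$ on $D$. If $x,y\in\bar D$, $\tau>0$ and $y-x\in\tau(D-D)$, then*
$$|h(y)-h(x)|\le2M\psi(\tau).\tag{2.1}$$
*In particular, $|h(y)-h(x)|\le2M\psi(\|y-x\|/w)$ for all $x,y\in\bar D$.*

*Proof* By continuity, $|h|\le M$ on $\bar D$, so only the case $\tau<1/\kappa$ needs a proof. Write $y-x=\tau v$ with $v=y'-x'$ and $x',y'\in D$. For $\rho\in[\tau,1]$ let $\theta=(\rho-\tau)/(1-\tau)$ and
$$x_\rho:=(1-\theta)x+\theta x',\qquad y_\rho:=(1-\theta)y+\theta y'.$$
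Both points belong to $\bar D$, and $y_\rho-x_\rho=\rho v$. Since $h$ is quadratic,
$$q(\rho):=h(y_\rho)-h(x_\rho)=\rho\,v^T\nabla h\big(\tfrac12(x_\rho+y_\rho)\big).$$
Hence $q(\rho)/\rho$ is an affine function of $\rho$, and $|q|\le2M$ on $[\tau,1]$. Extrapolation from $\rho=1/\kappa$ and $\rho=1$ gives
$$\frac{q(\tau)}{\tau}=\frac{\kappa^2(1-\tau)}{\kappa-1}\,q(1/\kappa)-\frac{1-\kappa\tau}{\kappa-1}\,q(1).$$
Since $\kappa^2+1=2\kappa(\kappa-1)$ and $\kappa+1=\kappa(\kappa-1)$, we obtain
$$|q(\tau)|\le2M\tau\,\frac{\kappa^2+1-\kappa(\kappa+1)\tau}{\kappa-1}=2M(2\kappa\tau-\kappa^2\tau^2),$$
which is (2.1).

If a vector $v$ does not belong to the convex set $D-D$, separation yields a unit vector $u$ with $u^Tv\ge\sup_{z\in D-D}u^Tz\ge w$. Thus $D-D$ contains every vector of norm less than $w$. Therefore (2.1) applies to every $\tau>\|y-x\|/w$, and the last assertion follows from the continuity of $\psi$. □

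For $y\to x$ this yields $\|\nabla h\|\le4\kappa M/w$ on $D$, the degree-two case of Skalyga's inequality. We need the version for finite increments in order to obtain sharp constants for all $s$.

The function $\omega$ is related to $\psi$ by
$$d\ge0,\quad d^2\le2\sigma\psi(d/w)\quad\Longrightarrow\quad d\le\omega(\sigma).\tag{2.2}$$
Indeed, $\psi\le1$ gives $d\le\sqrt{2\sigma}$. If $\kappa\sqrt{2\sigma}<w<+\infty$, then $d/w<1/\kappa$, and for $d>0$ the assumption becomes $d(w^2+2\kappa^2\sigma)\le4\kappa\sigma w$. If $w=+\infty$, it gives $d=0$. The same calculation shows that
$$\omega(\sigma)^2=2\sigma\,\psi\big(\omega(\sigma)/w\big).\tag{2.3}$$

Suppose that a quadratic function $g$ has a matrix $\succeq\lambda I$ with $\lambda\ge0$, and that $x_g$ minimizes $g$ on $\bar D$. Taylor's formula and $\nabla g(x_g)^T(x-x_g)\ge0$ give the usual growth inequality
$$g(x)\ge g(x_g)+\lambda\|x-x_g\|^2\quad\text{for all }x\in\bar D.\tag{2.4}$$

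**Proposition 2.2** *For $i=1,2$, let $f_i$ be a quadratic function and let $x_i\in\bar D$ and $\lambda_i\ge0$ satisfy $f_i(x)\ge f_i(x_i)+\lambda_i\|x-x_i\|^2$ on $\bar D$. If $\lambda_1+\lambda_2>0$ and $|f_1-f_2|\le M$ on $D$, then*
$$\|x_1-x_2\|\le\omega\Big(\frac{M}{\lambda_1+\lambda_2}\Big).$$

*Proof* Let $d=\|x_1-x_2\|$ and $h=f_1-f_2$. Adding the two growth inequalities and applying Proposition 2.1, we get
$$(\lambda_1+\lambda_2)d^2\le h(x_2)-h(x_1)\le2M\psi(d/w).$$
The assertion follows from (2.2). □

Taking $f_1=f$, $f_2=\tilde f$ and $\lambda_2=0$, we see that if $p$ itself is quadratic, then every global minimizer of $\tilde f$ lies within $\omega(\sigma)$ of $x^*$. This case includes the portfolio example of Phu and Pho (2010). In the next section $p$ is again arbitrary.

## 3 Recovery of the minimizer

We first assume that neither $s$ nor $\lambda_{\min}$ is known, so that exactly the data of $(\tilde P)$ are available. Consider the convex problem
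$$(Q)\qquad\text{minimize }\ \sup_{x\in D}|t\tilde f(x)-g(x)|$$
over all $t\ge0$ and all quadratic functions $g$ whose matrix is $\succeq I$.

**Proposition 3.1** *Let $(t_k,g_k)$ be a minimizing sequence of $(Q)$, and let $z_k$ be the minimizer of $g_k$ on $\bar D$. Then $(z_k)$ is bounded, and each of its cluster points $\hat x$ satisfies*
$$\|\hat x-x^*\|\le\omega(\sigma)\le\min\Big\{\frac{\gamma^*}2,\ \frac{4\kappa s}{\lambda_{\min}w}\Big\}.$$

*Proof* The pair $(1/\lambda_{\min},f/\lambda_{\min})$ is feasible and has value at most $\sigma$. Hence the values $\sigma_k$ of the pairs $(t_k,g_k)$ satisfy $\limsup\sigma_k\le\sigma$. On $D$ we have
$$|t_kf-g_k|\le t_ks+\sigma_k\le(t_k\lambda_{\min}+1)\max\{\sigma,\sigma_k\}.$$
By (2.4), Proposition 2.2 applies to $t_kf$ and $g_k$, with the points $x^*$ and $z_k$ and the constants $t_k\lambda_{\min}$ and $1$. For large $k$ it gives $\|z_k-x^*\|\le\omega(\max\{\sigma,\sigma_k\})$. It remains to use the continuity of $\omega$ and (1.5). □

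Without knowledge of $s$, no rule can guarantee the error $C\gamma^*/2$ for all problems with a constant $C<1$. To see this, take $D=[0,1]$ and $\tilde f(x)=\varepsilon x^2$ with $\varepsilon>0$. The case $f=\tilde f$ with $s$ arbitrarily small forces the rule to return $0$. The same $\tilde f$ arises from $f(x)=(x-1)^2-1/2$ with $s=1/2+\varepsilon$, and then $x^*=1$. Thus $1\le C\sqrt{1+2\varepsilon}$ for every $\varepsilon>0$.

If $s$ is known, a further factor $J_n$ can be gained. We use the following weighted form of Jung's theorem, which is essentially Theorem 3.2 of Bell et al. (2017). A proof is included for completeness.

**Lemma 3.2** *Let a nonempty family of points $x_i\in\mathbb R^n$ and numbers $r_i>0$ satisfy $\|x_i-x_j\|\le(r_i+r_j)/2$ for all $i,j$. Then the balls $\bar B(x_i,J_nr_i)$ have a common point.*

*Proof* By compactness, we may assume that the family is finite. Let $z$ minimize $\max_i\|z-x_i\|/r_i$, and suppose that the minimal value $\alpha$ is positive. For the indices attaining the maximum, put $u_i=(x_i-z)/(\alpha r_i)$. The origin lies in the convex hull of these unit vectors, since otherwise a small shift of $z$ would decrease the maximum. By Carathéodory's theorem, $\sum\theta_ju_j=0$ with at most $n+1$ positive weights $\theta_j$.

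Let $\theta_i$ be the largest weight. From $\theta_i+\sum_{j\ne i}\theta_ju_i^Tu_j=0$ it follows that $u_i^Tu_j\le-1/n$ for some $j$. For this pair,
$$\frac{(r_i+r_j)^2}{4}\ge\|x_i-x_j\|^2\ge\alpha^2\Big(r_i^2+r_j^2+\frac2nr_ir_j\Big)\ge\alpha^2\,\frac{n+1}{2n}\,(r_i+r_j)^2.$$
The last step holds because its two sides differ by $\alpha^2(n-1)(r_i-r_j)^2/(2n)$. Hence $\alpha\le J_n$. □

Let $\mathcal F$ be the set of all strictly convex quadratic functions $g$ with $|\tilde f-g|\le s$ on $D$. For $g\in\mathcal F$, denote by $x_g$ its minimizer on $\bar D$ and by $\lambda_g$ the smallest eigenvalue of its matrix. Define
$$Z:=\bar D\cap\bigcap_{g\in\mathcal F}\bar B\big(x_g,\ J_n\,\omega(s/\lambda_g)\big).$$
This set depends only on $D$, $\tilde f$ and $s$. We can now prove the main result.

**Proposition 3.3** *The set $Z$ is nonempty, and every $\hat x\in Z$ satisfies* (1.6).

*Proof* Since $f\in\mathcal F$, the first inequality in (1.6) holds on $Z$ by definition. The second follows from (1.5) and $J_n<1/\sqrt2$. So we only have to show that $Z\neq\emptyset$.

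Any $g,h\in\mathcal F$ satisfy $|g-h|\le2s$ on $D$. By (2.4) and Proposition 2.2,
$$\|x_g-x_h\|\le\omega\Big(\frac{2s}{\lambda_g+\lambda_h}\Big).\tag{3.1}$$
If $w=+\infty$, then all points $x_g$ coincide and $Z=\{x^*\}$. Let $w<+\infty$, and put $\lambda_0=2\kappa^2s/w^2$. By (1.4),
$$\varphi(\lambda):=\frac1{\omega(s/\lambda)}=\begin{cases}\sqrt{\lambda/(2s)}&\text{for }0<\lambda\le\lambda_0,\\[2pt] \dfrac{w\lambda}{4\kappa s}+\dfrac{\kappa}{2w}&\text{for }\lambda\ge\lambda_0.\end{cases}$$
At $\lambda_0$ both expressions have the value $\kappa/w$ and the derivative $w/(4\kappa s)$. Therefore $\varphi$ is concave. With $r_g:=\omega(s/\lambda_g)$, inequality (3.1) yields
$$\|x_g-x_h\|\le\frac1{\varphi\big(\frac12(\lambda_g+\lambda_h)\big)}\le\frac{2}{1/r_g+1/r_h}\le\frac{r_g+r_h}2.$$
By Lemma 3.2, the balls $\bar B(x_g,J_nr_g)$ have a common point. Projecting this point onto $\bar D$ does not increase its distance to any $x_g\in\bar D$, so the projection belongs to $Z$. □

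In particular, $x^*$ is recovered exactly if $D$ contains arbitrarily large balls.

Like $(\tilde P)$, both constructions involve all values of $\tilde f$ on $D$. For bounded $D$ this can be avoided by means of norming sets, a standard device in polynomial approximation and optimization (see, e.g., Piazzon and Vianello 2019). Call a finite set $X\subset D$ *$\theta$-norming* if $\sup_D|h|\le\theta\max_X|h|$ for all quadratic functions $h$.

**Proposition 3.4**

(a) *Let $X$ be $\theta$-norming. In $(Q)$ and in the definition of $\mathcal F$, use the values of $\tilde f$ only on $X$, and in the definition of $Z$, replace $\omega(s/\lambda_g)$ by $\omega(\theta s/\lambda_g)$. Then Propositions 3.1 and 3.3 hold with the error bounds $\omega(\theta\sigma)$ and $J_n\omega(\theta\sigma)$, respectively.*

(b) *If $D$ is bounded and $0<\varepsilon<1/(4\kappa)$, there is a $(1-4\kappa\varepsilon)^{-1}$-norming set with at most $(1+1/\varepsilon)^n$ points.*

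(c) *If $D$ is compact and $N=(n+1)(n+2)/2$, there is an $N$-norming set with $N$ points.*

*Proof* (a) In both proofs, $\tilde f$ serves only to bound a quadratic function, namely $t_kf-g_k$ or $g-h$. These bounds now hold on $X$, and hence on $D$ after multiplication by $\theta$. The rest is unchanged.

(b) Suppose that $X\subset D$ and $x-x'\notin\varepsilon(D-D)$ for all distinct $x,x'\in X$. Then the sets $x+\varepsilon D$, $x\in X$, are disjoint subsets of $(1+\varepsilon)D$. Comparing volumes shows that $X$ has at most $(1+1/\varepsilon)^n$ points. Take a maximal such $X$. For each $y\in D$ there is then an $x\in X$ with $y-x\in\varepsilon(D-D)$. By (2.1) and $\psi(\varepsilon)\le2\kappa\varepsilon$, we get $\sup_D|h|\le\max_X|h|+4\kappa\varepsilon\sup_D|h|$.

(c) The quadratic functions form a space of dimension $N$. Choose Fekete points, that is, $N$ points of $D$ maximizing the absolute value of the interpolation determinant. By Cramer's rule, the $N$ Lagrange basis functions are bounded by $1$ in absolute value on $D$. □

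With a finite set $X$, Problem $(Q)$ is a semidefinite program.

## 4 Minimax error

Fix $s>0$ and $\lambda>0$, and write $\sigma=s/\lambda$ in this section. A *rule* is an arbitrary map $\Phi$ that assigns a point of $\mathbb R^n$ to each function $\tilde f:D\to\mathbb R$. It may depend on $D$, $s$ and $\lambda$. The minimax error is
$$E(D):=\inf_\Phi\ \sup_{f,p}\|\Phi(f+p)-x^*\|,$$
where $f$ ranges over the functions (1.1) with $\lambda_{\min}\ge\lambda$, and $p$ ranges over the functions satisfying (1.2). By Proposition 3.3, $E(D)\le J_n\omega(\sigma)$.

Our lower bounds rest on one observation. Suppose that admissible functions $f_0,\dots,f_m$ satisfy $|f_i-f_j|\le2s$ on $D$, and that their minimizers are the vertices of a regular $m$-simplex with edge length $d$. Then $\tilde f=\frac12(\max_if_i+\min_if_i)$ is within $s$ of every $f_i$. The smallest ball containing the simplex has radius $J_md$, so
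$$E(D)\ge J_md.\tag{4.1}$$

**Proposition 4.1** *Let $n\ge2$ and $0<w<+\infty$. Let $E_n(w)$ be the supremum of $E(D)$ over all convex sets $D\subset\mathbb R^n$ of minimal width at least $w$. Then*
$$\sqrt{1-1/n^2}\;J_n\,\omega_w(\sigma)\le E_n(w)\le J_n\,\omega_w(\sigma).$$
*The right inequality is an equality if $w\le\sqrt{2\sigma}$. Moreover, $\sup_{n\ge2}E_n(w)=\omega_w(\sigma)/\sqrt2$ for every $w$.*

*Proof* The upper bound holds because $\omega_w$ is nonincreasing in $w$.

For $m\ge1$, let $e_0,\dots,e_m\in\mathbb R^m$ be the vertices of a regular simplex with edge length $1$ and center $0$. Let $K_m$ be the convex hull of these vertices and $\bar B(0,1/2)$. Then
$$|u^T(e_i-e_j)|\le1/2\quad\text{for all }u\in K_m.\tag{4.2}$$
This is clear on the ball, and at the vertices it follows from $2e_l^T(e_i-e_j)=\|e_l-e_j\|^2-\|e_l-e_i\|^2$.

First let $w\le d:=\sqrt{2\sigma}$, so that $\omega_w(\sigma)=d$. Take $D=dK_n$ and $f_i(x)=\lambda\|x-de_i\|^2$ for $i=0,\dots,n$. The width of $D$ is at least $d\ge w$. By (4.2), $|f_i-f_j|\le\lambda d^2=2s$ on $D$. Hence (4.1) gives $E(D)\ge J_n\omega_w(\sigma)$.

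Now let $w>\sqrt{2\sigma}$. Choose $W>w$ and $\lambda'>\lambda$, and put
$$d:=\omega_W(s/\lambda')<w,\qquad\tau:=d/W,\qquad k:=\min\{\kappa,1/\tau\}.$$
The polynomial $q(\rho):=k\rho(2-k\rho)=1-(1-k\rho)^2$ satisfies $q(\tau)=\psi(\tau)$. Since $(\kappa-1)^2=2$, it also satisfies $|q|\le1$ on $[0,1]$.

For $H>0$ consider the truncated cone
$$D:=\{(u,H\rho)\mid\tau\le\rho\le1,\ u\in W\rho K_{n-1}\}\subset\mathbb R^{n-1}\times\mathbb R.$$
It is convex and contains the cylinder $\bar B(0,w/2)\times[Hw/W,H]$. Fix $H$ so large that this cylinder contains a ball of diameter $w$. Then $D$ has width at least $w$.

With $\chi(t):=(2-kt/H)/(2-k\tau)$, define
$$f_i(u,t):=\lambda'\|u-d\chi(t)e_i\|^2+L(t-H\tau)^2,\qquad i=0,\dots,n-1.$$
The quadratic part of $f_i$ has the form $\lambda'\|u+\beta te_i\|^2+Lt^2$, with $\beta$ independent of $L$. Since $\lambda'>\lambda$, its matrix is $\succeq\lambda I$ for large $L$. As $\chi(H\tau)=1$, the minimizer of $f_i$ is $(de_i,H\tau)\in D$. These minimizers form a regular $(n-1)$-simplex with edge length $d$.

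Note that $\rho\chi(H\rho)=\tau q(\rho)/q(\tau)$. At a point $(u,H\rho)\in D$, we therefore obtain from (4.2) and (2.3) that
$$|f_i-f_j|=2\lambda'd\,|\chi(H\rho)|\,|u^T(e_i-e_j)|\le\lambda'dW\rho\,|\chi(H\rho)|=\lambda'd^2\,\frac{|q(\rho)|}{\psi(\tau)}\le\frac{\lambda'd^2}{\psi(d/W)}=2s.$$
By (4.1), $E_n(w)\ge J_{n-1}\omega_W(s/\lambda')$. Let $W\to w$ and $\lambda'\to\lambda$. The remaining assertions follow from $J_{n-1}=\sqrt{1-1/n^2}\,J_n$ and $J_n\to1/\sqrt2$. □

In each of the two examples, all $f_i$ have the same constant term, which may be subtracted. Proposition 4.1 therefore also holds for the class with $c_0=0$ considered by Phu and Pho (2010).

The sets above were chosen to be unfavorable. The next result holds on every set. Its lower bound uses the freedom to choose $c_0$.

**Proposition 4.2** *Let $D$ have minimal width $w$ and diameter $\delta$, both possibly infinite, and put*
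$$\mu:=\min\{\delta,\ \sqrt{2\sigma},\ 2\sigma/w\}.$$
*Then*
$$\mu/2\le E(D)\le(2+\sqrt2)\,\mu.$$
*In particular, $E(D)=0$ if and only if $w=+\infty$.*

*Proof* By Proposition 3.3 and (1.5),
$$E(D)\le\min\{\sqrt\sigma,\ (2+\sqrt2)\,2\sigma/w\}.$$
Returning a fixed point of $D$ gives $E(D)\le\delta$. This proves the upper bound.

For the lower bound, let $w<+\infty$ and $0<d<\mu$. The gauge $\nu$ of the symmetric convex set $D-D$ is a continuous seminorm. Its values on the sphere $\|v\|=d$ form an interval, which is a single point if $n=1$. This interval has two properties:

- Since $d<\delta$, it contains a number less than $1$.
- It contains a number greater than $d^2/(2\sigma)$. Indeed, because $w<2\sigma/d$, there is a unit vector $u$ with $w_u:=\sup_{z\in D-D}u^Tz<2\sigma/d$, and $\nu(du)\ge d/w_u$.

As $d^2/(2\sigma)<1$, we can choose $v$ with
$$\|v\|=d,\qquad d^2/(2\sigma)<\nu(v)<1.$$
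Then $v=y-x$ for some $x,y\in D$. By the Hahn–Banach theorem, there is a $\xi\in\mathbb R^n$ with $\xi^Tv=\nu(v)$ and $\xi^Tz\le\nu(z)$ for all $z$. In particular, the oscillation of $z\mapsto\xi^Tz$ on $D$ is at most $1$.

Put $a:=2s\xi-\lambda v$. Then $a^Tv=2s\nu(v)-\lambda d^2>0$, so the matrix
$$A:=\lambda I+\frac{aa^T}{a^Tv}$$
satisfies $A\succeq\lambda I$ and $Av=2s\xi$. Let
$$f_0(z):=(z-x)^TA(z-x),\qquad f_1(z):=(z-y)^TA(z-y)+c.$$
The difference $f_0(z)-f_1(z)$ equals $4s\,\xi^Tz$ plus a constant. For a suitable $c$ we thus have $|f_0-f_1|\le2s$ on $D$. The minimizers are $x$ and $y$, so (4.1) with $m=1$ gives $E(D)\ge d/2$. Finally, let $d\to\mu$. □

For comparison, the worst-case error of solving $(\tilde P)$ is at least $\min\{\delta,\sqrt{2\sigma}\}$ on every $D$. Take distinct $x,y\in D$ with $\|x-y\|<\sqrt{2\sigma}$, let $f(z)=\lambda\|z-x\|^2$, and set $p(y)=-s$ and $p=s$ elsewhere. Then $x^*=x$, while $y$ is the only global minimizer of $\tilde f$. Hence, on each fixed set of finite width and as $s\to0$, solving $(\tilde P)$ has worst-case error of order $\sqrt s$, whereas the optimal order is $s$.

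## 5 Concluding remarks

The results are stated in the Euclidean norm, but they adapt to prior information about $A$. If a positive definite matrix $S\preceq A$ is known, Proposition 3.3 can be applied in the coordinates $S^{1/2}x$. It yields $\|S^{1/2}(\hat x-x^*)\|\le J_n\omega_{w'}(s)$, where $w'$ is the width of $S^{1/2}D$. For $S=A$, this shrinks the ellipsoid $(x-x^*)^TA(x-x^*)\le2s$, which contains the global infimizers by (2.4), by a factor of at least $\sqrt2$.

Two questions remain open. For $w>\gamma^*/2$, Proposition 4.1 leaves a gap of the factor $\sqrt{1-1/n^2}$ in fixed dimension $n$. Also, Proposition 3.4 keeps the constants independent of the dimension only with exponentially many values of $\tilde f$, and we have not determined the best accuracy attainable with a prescribed number of values.
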